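# THE CONTINUITY OF AN INCLUSION CONSTRAINT NEEDED FOR KKT CONDITIONS IN TERMS OF ITS SUPPORT FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT conditions of Dien and Tinh for a constraint $0\in F(x)$ use the generalized gradient of the support function of $F$. They assume that $F$ is locally Lipschitz and that this gradient has a closed graph (the Cl-property). We show how far the Lipschitz assumption can be relaxed. If the other hypotheses are unchanged, no weaker modulus of continuity $\omega$ suffices: there is a counterexample on $\ell_2$. Suppose instead that $F$ maps into a finite-dimensional space, has a closed barrier cone, and has the Cl-property with a rate $\nu$ at the solution. For continuous objectives with a bounded approximation, a KKT condition stated with the closed cone generated by the gradient then holds for all regular problems exactly when $\liminf_{r\downarrow0}\omega(r\nu(r))/r=0$. For $\omega(r)=r^\alpha$ and $\nu(r)=r^\beta$, this means $\alpha(1+\beta)>1$. Necessity is shown by examples in the plane.

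**Keywords:** inclusion constraint, support function, Cl-property, modulus of continuity, regularity, optimality condition

## 1 Introduction

Let $X,Y$ be Hilbert spaces, let $f:X\to\mathbb R^m$, and let $F:X\rightrightarrows Y$ have nonempty closed convex values. We study the vector problem

$$\min f(x)\quad\text{s.t.}\quad 0\in F(x). \tag{P}$$

Its constraint says that the support function $C_F(y^*,x):=\sup_{y\in F(x)}\langle y^*,y\rangle$ is nonnegative for every $y^*$. Dien [2] obtained a multiplier rule in terms of the Clarke gradient of $C_F(y^*,\cdot)$. Tinh [1, Theorems 4.1 and 4.2] extended it to vector objectives described by approximations in the sense of [3]. In both papers $F$ is locally Lipschitz.

For non-Lipschitz $F$, optimality conditions are available in terms of normals to the graph [4, 5]. Rockafellar's theorem relating such normals to the support function [6] again has a hypothesis of Lipschitz type. We know of no earlier determination of the continuity that a rule in terms of $C_F$ requires.

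We prove two results. First, [1, Theorem 4.1] becomes false when Lipschitz continuity is replaced by any weaker modulus $\omega$ (Theorem 4.3). Second, for finite-dimensional $Y$, the loss of continuity can be compensated by a rate $\nu$ in the Cl-property. The resulting rule, which involves the closed cone generated by the gradient, is valid exactly when

$$\liminf_{r\downarrow0}\frac{\omega(r\nu(r))}{r}=0 \tag{1}$$

(Theorems 4.1 and 4.2). The sufficiency part contains [1, Theorem 4.2].

The proof of sufficiency uses Brouwer's theorem, in the manner of Halkin [7] and Ioffe [8], and the mean value inequality of Clarke and Ledyaev [9]. The planar examples rest on Hahn's observation [10] that a derivative which is infinite on a Cantor set does not determine its primitive. The same mechanism gives nonuniqueness for transport equations [11] and distinct foliations tangent to one continuous field [12]. Our rate condition is modelled on the structure conditions for viscosity solutions in [11].

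Section 2 contains the definitions and a mean value estimate. Section 3 constructs the functions behind the counterexamples. Section 4 proves the optimality condition and its sharpness, and ends with two examples.

We write $B_X$ for the closed unit ball and $s(A,u):=\sup_{a\in A}\langle a,u\rangle$, with $s(\emptyset,u)=-\infty$. The closed convex hull of $A$ is $\operatorname{clco}A$, and $\operatorname{clcone}A$ is the smallest closed convex cone containing $A\cup\{0\}$. Hilbert spaces are identified with their duals.

## 2 Preliminaries

A *rate* is a continuous nondecreasing function $\nu:\mathbb R_+\to\mathbb R_+$ with $\nu(0)=0$; the zero function is allowed. A *modulus* is a concave rate $\omega$ that is positive on $(0,\infty)$. Every modulus satisfies

$$\min\{r,\varepsilon\}\le\frac{\varepsilon}{\omega(\varepsilon)}\,\omega(r),\qquad r\ge0,\ \varepsilon>0. \tag{2}$$

We call $F$ *$\omega$-continuous* on $U$ if, for some $L$,

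$$F(x)\subset F(x')+L\omega(\|x-x'\|)B_Y,\qquad x,x'\in U.$$

The barrier cone $Y_F^*:=\{y^*:C_F(y^*,x)<\infty\}$ is then independent of $x\in U$, and

$$|C_F(y^*,x)-C_F(y^*,x')|\le L\|y^*\|\,\omega(\|x-x'\|),\qquad y^*\in Y_F^*. \tag{3}$$

Let $\phi$ be a continuous function, with Fréchet subdifferential $\hat\partial\phi$. Consider sequences $x_k\to x$ and $x_k^*\in\hat\partial\phi(x_k)$. The weak limits of $x_k^*$ form $\partial_L\phi(x)$, and the weak limits of $t_kx_k^*$ with $t_k\downarrow0$ form $\partial^\infty\phi(x)$. By [4, Theorems 2.34, 2.38 and 3.57], the Clarke gradient is

$$\partial\phi(x)=\operatorname{clco}\big(\partial_L\phi(x)+\partial^\infty\phi(x)\big). \tag{4}$$

It may be empty or unbounded. An index $i$ is *active* at $x$ in $\min\{\phi_1,\phi_2\}$ if $\phi_i(x)$ attains the minimum. For such an index,

$$\hat\partial\min\{\phi_1,\phi_2\}(x)\subset\hat\partial\phi_i(x). \tag{5}$$

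Since the Lagrangian of (P) contains $-C_F$, we set

$$\partial C_F(y^*,x):=-\partial[-C_F(y^*,\cdot)](x).$$

For locally Lipschitz $F$ this is the gradient used in [1, 2]. In general the signs matter, and the opposite convention would violate Fermat's rule: $\phi(x)=\sqrt{|x|}$ is minimal at $0$, but $\partial(-\phi)(0)=\emptyset$.

As in [1, 2], $F$ has the *Cl-property* if $x^*\in\partial C_F(y^*,x)$ whenever $x_k\to x$, $y_k^*\rightharpoonup y^*$ in $Y_F^*$, and $\partial C_F(y_k^*,x_k)\ni x_k^*\rightharpoonup x^*$. We shall also use a quantitative version.

**Definition 2.1** *Let $\dim Y<\infty$. The map $F$ has the Cl-property with rate $\nu$ at $\bar x$ if, for all $\bar y^*\in Y_F^*\setminus\{0\}$, $u\in X$ and real $c>s(\partial C_F(\bar y^*,\bar x),u)$, there is $M>0$ such that*

$$\langle x^*,u\rangle\le c+M\nu(\|x-\bar x\|)\|x^*\|$$

*for all $(y^*,x)\in Y_F^*\times X$ near $(\bar y^*,\bar x)$ and all $x^*\in\partial C_F(y^*,x)$.*

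Whatever the rate, this implies the closedness required by the Cl-property at $(\bar y^*,\bar x)$. The rate restricts only the large subgradients.

**Lemma 2.1** *Let $|\phi(x)-\phi(x')|\le L\omega(\|x-x'\|)$ on an open ball $U$. Let $u\in X$, $c\in\mathbb R$ and $\eta\ge0$, and assume that*

$$\langle x^*,u\rangle\le c+\eta\|x^*\|,\qquad x\in U,\ x^*\in\hat\partial\phi(x).$$

*If $x_0\in U$, $t>0$ and $D:=x_0+tu+t\eta B_X\subset U$, then*

$$\phi(x_0+tu)\le\phi(x_0)+ct+L\omega(t\eta).$$

*Proof.* Let $\rho<\sup_{\delta>0}\inf_{D+\delta B_X}\phi-\phi(x_0)$. The mean value inequality [9] gives points arbitrarily close to $\operatorname{co}(\{x_0\}\cup D)$ at which $\phi$ has a proximal, hence Fréchet, subgradient $x^*$ with $\langle x^*,d-x_0\rangle>\rho$ for all $d\in D$. Minimizing over $d$ yields

$$\rho<t(\langle x^*,u\rangle-\eta\|x^*\|)\le ct.$$

Every $\rho<\phi(x_0+tu)-L\omega(t\eta)-\phi(x_0)$ is admissible, and the estimate follows. ∎

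**Lemma 2.2** *Let $\dim Y<\infty$, and let $F$ be $\omega$-continuous near $\bar x$ and have the Cl-property.*

*i) If $F$ is Lipschitz near $\bar x$, it has the Cl-property with rate $0$ at $\bar x$.*

*ii) If $\dim X<\infty$, then $F$ is Lipschitz near $\bar x$.*

*Proof.* i) The gradients are bounded near $(\bar y^*,\bar x)$. If Definition 2.1 failed, a weakly convergent sequence of them would give $x^*\in\partial C_F(\bar y^*,\bar x)$ with $\langle x^*,u\rangle\ge c$, which is impossible.

ii) Suppose that $x_k\to\bar x$, $\|y_k^*\|=1$, $x_k^*\in\partial C_F(y_k^*,x_k)$ and $\|x_k^*\|\to\infty$. Dividing $y_k^*$ and $x_k^*$ by $\|x_k^*\|$ gives, in the limit, a unit vector in $\partial C_F(0,\bar x)=\{0\}$. So the gradients are uniformly bounded for unit $y^*$ and $x$ near $\bar x$. By Lemma 2.1 with $\eta=0$, the corresponding support functions have a common Lipschitz constant. Hence $F$ is Lipschitz. ∎

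Part ii) explains why $\bar y^*=0$ is excluded in Definition 2.1.

## 3 Singular pairs of functions

All our counterexamples have the same form. Let $\varphi_1,\varphi_2:X\to\mathbb R$ be continuous and vanish at $0$. Put

$$F(x):=\operatorname{co}\{(\varphi_1(x),1),(\varphi_2(x),-1)\}+\{y\in\mathbb R^2:y_1\ge|y_2|\}, \tag{6}$$

$$m_\lambda:=\min\{\varphi_1+\lambda,\ \varphi_2-\lambda\}.$$

The values of $F$ are closed and convex, and $0\in F(0)$. The map $F$ is $\omega$-continuous wherever $\varphi_1$ and $\varphi_2$ are.

**Lemma 3.1** *We have $Y_F^*=\{-a(1,\lambda):a\ge0,\ |\lambda|\le1\}$. For $y^*=-a(1,\lambda)\ne0$ in this cone,*

$$C_F(y^*,x)=-a\,m_\lambda(x)\ge-\tfrac a2\big(\varphi_1(x)+\varphi_2(x)\big),\qquad \partial C_F(y^*,x)=-a\,\partial m_\lambda(x).$$

*If $x$ is near $0$ and $0\in F(x)$, then $\varphi_1(x)+\varphi_2(x)\le0$.*

*Proof.* The barrier cone is the negative polar of the cone in (6), and a linear function attains its maximum over a segment at an endpoint. This gives the formulas. If $0\in F(x)$, then $m_\lambda(x)\le0$ for $|\lambda|\le1$. For $x$ near $0$ we may take $\lambda=(\varphi_2(x)-\varphi_1(x))/2$. ∎

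We first construct a pair in the plane. Let $\nu$ be a rate that is positive on $(0,\infty)$, and let $\mu$ be the inverse of $r\mapsto\int_0^r\nu$. Then $\mu$ is a modulus, $\mu'=1/\nu(\mu)$ on $(0,\infty)$, and $\mu(r)/r\to\infty$ as $r\downarrow0$.

**Lemma 3.2** *There are a compact null set $E=-E\subset\mathbb R$ containing $0$ and even $\mu$-continuous functions $T,\psi$ vanishing at $0$ with the following properties.*

*i) $T$ is locally absolutely continuous, increasing in $|q|$, and $C^1$ outside $E$. Moreover, $|T'(q)|\ge1/\nu(T(q))$ for $q\notin E$, and $|T'(q)|\to\infty$ as $\operatorname{dist}(q,E)\downarrow0$.*

*ii) $\psi$ is locally constant outside $E$, and $\psi\ge4T$ on $[-1,1]$.*

*iii) On every open interval meeting $E$, the Fréchet subgradients of $\psi$ are unbounded both above and below.*

*Proof.* Define $\ell_n$ by $\mu(\ell_n)=2^{-n}\mu(1)$. Concavity gives $\ell_{n+1}\le\ell_n/2$. Starting from $[0,1]$, replace each interval of length $\ell_n$ by its two end intervals of length $\ell_{n+1}$. The limit set $E_+$ is null, because $2^n\ell_n=\mu(1)\ell_n/\mu(\ell_n)\to0$. Put $E:=E_+\cup(-E_+)$.

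Let $\kappa_n(q):=(1-\operatorname{dist}(q,E)/\delta_n)_+$ for $n\ge1$. Choose $\delta_n\downarrow0$ so that $\varepsilon_n:=\int\kappa_n$ satisfies $\varepsilon_n/\mu(\varepsilon_n)\le2^{-n}$. By (2), the integral of $\kappa:=\sum_n\kappa_n$ over an interval of length $r$ is at most $\mu(r)$. The sum is locally finite outside $E$ and tends to infinity at $E$. Set

$$T(q):=\mu(|q|)+\int_0^{|q|}\kappa .$$

Then $T$ is $\mu$-continuous and $\mu(|q|)\le T(q)\le2\mu(|q|)$. Property i) follows from $\mu'=1/\nu(\mu)$.

Let $\psi_0$ be the distribution function of the measure on $E_+$ giving mass $2^{-n}$ to each interval of generation $n$. If $\ell_{n+1}<r\le\ell_n$, an interval of length $r$ overlaps at most two of these intervals, and $[0,r]$ contains one of generation $n+1$. Hence

$$|\psi_0(q)-\psi_0(q')|\le\frac{4\mu(|q-q'|)}{\mu(1)},\qquad \psi_0(r)\ge\frac{\mu(r)}{2\mu(1)}\quad(0\le r\le1).$$

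Take a measurable set $B\subset\mathbb R_+$ such that both $B$ and its complement meet every subinterval in positive measure. We choose it with relative measure at most $1/8$ in each $[2^j,2^{j+1}]$, $j\in\mathbb Z$. The function $\Lambda(r):=\int_0^r(2-4\cdot\mathbf 1_B)$ is Lipschitz, is monotone on no interval, and satisfies $\Lambda(r)\ge r$. Thus

$$\psi(q):=16\mu(1)\,\Lambda(\psi_0(|q|))$$

is $\mu$-continuous, satisfies ii), and is monotone on no open interval meeting $E$.

Suppose that its Fréchet subgradients are at most $M\ge0$ on such an interval. By Lemma 2.1, $\psi(q')-\psi(q)\le M(q'-q)$ for $q<q'$ there. Cover $E$ by finitely many intervals of arbitrarily small total length. Since $\psi$ is locally constant elsewhere, we obtain $\psi(q')\le\psi(q)$, a contradiction. A lower bound is excluded in the same way. ∎

For $x=(t,q)\in\mathbb R^2$, define

$$g_1(x):=3(t-T(q))_+,\qquad g_2(x):=\psi(q)-t,\qquad n_\lambda:=\min\{g_1+\lambda,\ g_2-\lambda\}.$$

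Let $J(\lambda,x)$ be $\{0\}$ if only the index $1$ is active, $\{-1\}$ if only $2$ is active, and $[-1,0]$ if both are. Put $V(x):=(1,v(x))$, where $v(t,q):=0$ for $q\in E$ and

$$v(t,q):=\operatorname{sgn}(q)\min\{1/|T'(q)|,\ \nu(|t|)\},\qquad q\notin E.$$

The field $V$ is continuous and $|v(x)|\le\nu(\|x\|)$. By Lemma 3.2 i), $v=1/T'$ whenever $q\notin E$ and $t\ge T(q)$.

**Lemma 3.3** *The following statements hold.*

*i) $\langle x^*,V(x)\rangle\in J(\lambda,x)$ for all $x^*\in\partial n_\lambda(x)$.*

*ii) $\partial n_\lambda(0)=J(\lambda,0)\times\mathbb R$.*

*iii) The map $(\lambda,x)\mapsto\partial n_\lambda(x)$ has a closed graph.*

*Proof.* i) Write $x^*=(x_t^*,x_q^*)$. If $x^*\in\hat\partial g_2(x)$, then $x_t^*=-1$, and either $x_q^*=0$ or $v(x)=0$. So $\langle x^*,V(x)\rangle=-1$.

Next let $x^*\in\hat\partial g_1(x)$. We claim that $\langle x^*,V(x)\rangle=0$. This is clear if $t<T(q)$. If $t\ge T(q)$ and $q\notin E$, it holds because $x^*$ is a multiple of $(1,-T'(q))$.

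Suppose that $q\in E$. The case $t>T(q)$ cannot occur, since $g_1$ then has derivative $-\infty$ in the direction of increasing $|q|$. If $t=T(q)$, then $g_1$ vanishes on the curve $(T(q'),q')$ obtained by increasing $|q'|$. This curve leaves $x$ in the direction $(1,0)$. The function $g_1$ also vanishes on the ray from $x$ in the direction $(-1,0)$. Hence $x_t^*=0$, and the claim is proved.

An index active at points arbitrarily near $x$ is active at $x$. So i) follows from (4), (5) and the continuity of $V$.

ii) We compute the gradient at every point. If $q\notin E$, then locally $n_\lambda=\min\{\max\{h_1,h_2\},h_3\}$, where the $h_j$ are $C^1$ with gradients $0$, $3(1,-T'(q))$ and $(-1,0)$. These vectors are affinely independent. Thus every strict ordering of the pieces that tie at $x$ occurs arbitrarily near $x$, and

$$\partial n_\lambda(x)=\operatorname{co}\bigcup_{i\text{ active}}\partial g_i(x),\qquad q\notin E. \tag{7}$$

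For $q\in E$, put $R(q):=\{\xi\in\mathbb R:\xi q\le0\}$. The gradient is given by the following table.

| Active indices | $t<T(q)$ | $t=T(q)$ | $t>T(q)$ |
|---|---|---|---|
| $1$ | $\{0\}$ | $\{0\}\times R(q)$ | $\emptyset$ |
| $2$ | $\{-1\}\times\mathbb R$ | $\{-1\}\times\mathbb R$ | $\{-1\}\times\mathbb R$ |
| $1,2$ | $[-1,0]\times\mathbb R$ | $[-1,0]\times\mathbb R$ | $\{-1\}\times\mathbb R$ |

In the first row, the first entry is clear. The last follows from (4), because nearby Fréchet subgradients of $g_1$ tend to infinity in norm. In the middle entry, one inclusion follows from i) and the monotonicity of $g_1$ in $|q|$. For the other, take limits of the subgradients $\theta(1,-T'(q'))$, $0\le\theta\le3$, at the points $(T(q'),q')$ with $q'\notin E$ and $q'\to q$.

In the second row, $(-1,0)\in\partial_Lg_2(x)$, and $(0,\pm1)\in\partial^\infty g_2(x)$ by Lemma 3.2 iii). Now use (4) and i).

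In the third row, $g_1-g_2$ is strictly increasing in $t$. So for $\varepsilon>0$, only $2$ is active at $(t+\varepsilon,q)$ and only $1$ is active at $(t-\varepsilon,q)$. Letting $\varepsilon\downarrow0$ gives $(-1,0)\in\partial_Ln_\lambda(x)$ and $(0,\pm1)\in\partial^\infty n_\lambda(x)$. It also gives $0\in\partial_Ln_\lambda(x)$ if $t\le T(q)$. Together with i), this proves the first two entries. If $t>T(q)$, only $g_2$ contributes to $\partial_Ln_\lambda(x)$, while $\partial^\infty n_\lambda(x)$ is orthogonal to $V(x)=(1,0)$. This proves the last entry.

Statement ii) is the middle column with $q=0$.

iii) Let $x_k^*\in\partial n_{\lambda_k}(x_k)$ and $(\lambda_k,x_k,x_k^*)\to(\lambda,x,x^*)$. If $q\notin E$, use (7). Let $q\in E$. By i), $x_t^*\in J(\lambda,x)$, which settles the second row and the first two entries of the third. The first two entries of the first row follow from local constancy and from monotonicity in $|q|$, respectively.

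It remains to consider $t>T(q)$. For large $k$, either the index $2$ is active at $(\lambda_k,x_k)$ and $x_k^*\in\{-1\}\times\mathbb R$, or

$$x_k^*=3\theta_k(1,-T'(q_k))+(1-\theta_k)(-1,0)$$

as in (7). Along the latter terms, boundedness forces $\theta_k\to0$. In both cases the index $2$ is active in the limit and $x_t^*=-1$, as required. ∎

Our second pair is defined on $\ell_2$. Let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. Choose $0<\varepsilon_n\le2^{-n}$ with $2\varepsilon_n/\omega(2\varepsilon_n)\le2^{-n}$, and put

$$\varphi_i(x):=\sum_{n\ge1}\varepsilon_n\Big[\cos\frac\pi4-\cos\Big(\frac{x_n}{\varepsilon_n}+(-1)^i\frac\pi4\Big)\Big],\qquad i=1,2. \tag{8}$$

The $n$th term is $1$-Lipschitz and has oscillation $2\varepsilon_n$. By (2), both functions are $\omega$-continuous on $\ell_2$. Let $G_i(x)$ be the sequence of partial derivatives of $\varphi_i$, with entries $\sin(x_n/\varepsilon_n+(-1)^i\pi/4)$. The squares of the $n$th entries of $G_1(x)$ and $G_2(x)$ add up to $1$. Hence at most one of these two sequences belongs to $\ell_2$.

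**Lemma 3.4** *For the pair (8),*

$$\partial m_\lambda(x)=\{G_i(x): i\text{ is active at }x\}\cap\ell_2 .$$

*Proof.* By (5), a Fréchet subgradient of $m_\lambda$ at $x'$ equals $G_i(x')$ for an active $i$. The entries of $G_i$ are bounded and continuous. Therefore $\partial^\infty m_\lambda(x)=\{0\}$, and $\partial_Lm_\lambda(x)$ lies in the right-hand side. That set has at most one element, so (4) gives one inclusion.

Conversely, let $G_i(x)\in\ell_2$, and suppose first that $i$ is the only active index. Obtain $x^k$ from $x$ by moving each coordinate $x_n$, $n>k$, to a nearest minimizer of the $n$th term of $\varphi_i$. It moves by at most $\pi\varepsilon_n$, so $x^k\to x$. The truncation of $G_i(x)$ after $k$ entries belongs to $\hat\partial\varphi_i(x^k)$, which equals $\hat\partial m_\lambda(x^k)$ for large $k$. These truncations converge in norm to $G_i(x)$.

If both indices are active, choose a coordinate in which $G_1(x)$ and $G_2(x)$ differ. An arbitrarily small change of this coordinate leaves $i$ as the only active index, and changes $G_i(x)$ arbitrarily little in norm. A diagonal argument completes the proof. ∎

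## 4 Optimality condition

Let $\mathbb R^m$ be ordered by a closed convex cone $C$ that is not a subspace, and put $C':=\{z^*:\langle z^*,c\rangle\ge0\ \forall c\in C\}$. We recall three notions from [1].

A feasible point $\bar x$ is a *local efficient solution* if no feasible $x$ near $\bar x$ satisfies $f(\bar x)-f(x)\in C\setminus(-C)$.

An *approximation* $A_f(\bar x)$ is a nonempty set of continuous linear maps $X\to\mathbb R^m$. The only property we need is that, whenever $t_k\downarrow0$ and $u_k\to u\ne0$,

$$f(\bar x+t_ku_k)\in f(\bar x)+t_kA_f(\bar x)(u_k)+o(t_k). \tag{9}$$

Problem (P) is *regular* at $\bar x$ if there are $\delta,\gamma>0$ such that

$$C_F(y^*,x)+\delta\|x^*\|\ge\gamma\|y^*\|$$

for all $x$ near $\bar x$, $y^*\in Y_F^*$ and $x^*\in\partial C_F(y^*,x)$. By Lemma 3.1, a problem with the constraint map (6) is regular at $0$ provided that

$$\|x^*\|\ge\tfrac12\quad\text{for all }x\text{ near }0,\ |\lambda|\le1,\ x^*\in\partial m_\lambda(x). \tag{10}$$

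**Theorem 4.1** *Let $\dim Y<\infty$, and let $\omega,\nu$ satisfy (1). Assume that $F$ is $\omega$-continuous near $\bar x$, that $Y_F^*$ is closed, and that $F$ has the Cl-property with rate $\nu$ at $\bar x$. Let $f$ be continuous, with a bounded approximation $A_f(\bar x)$. If $\bar x$ is a local efficient solution and (P) is regular at $\bar x$, then there exist $z^*\in C'\setminus\{0\}$ and $y^*\in Y_F^*$ such that*

$$\begin{cases}0\in z^*\circ\operatorname{clco}A_f(\bar x)-\operatorname{clcone}\partial C_F(y^*,\bar x),\\ C_F(y^*,\bar x)=0.\end{cases} \tag{11}$$

*Proof.* We may assume that $\bar x=0$ and $f(0)=0$. The set $A:=\operatorname{clco}A_f(0)$ is weakly compact. Suppose that (11) has no solution with $z^*\ne0$. Put

$$\Sigma:=\{(z^*,y^*)\in C'\times Y_F^*:\max\{\|z^*\|,\|y^*\|\}=1\},$$

$$\Sigma_\rho:=\{(z^*,y^*)\in\Sigma:C_F(y^*,0)\le\rho\}.$$

The function $C_F(\cdot,0)$ is nonnegative and lower semicontinuous, so these sets are compact.

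*Step 1: a continuous choice of directions.* Let $p=(z^*,y^*)\in\Sigma_0$. If $\|y^*\|=1$, regularity gives $0\notin\partial C_F(y^*,0)$. So there is $u''$ with $\langle x^*,u''\rangle\ge2$ on this set. Otherwise put $u''=0$.

If $\|z^*\|=1$, the weakly compact convex set $z^*\circ A$ misses $\operatorname{clcone}\partial C_F(y^*,0)$. So there is $u'$ with $\langle z^*,\xi u'\rangle\le-1$ for all $\xi\in A$ and $\langle x^*,u'\rangle\ge0$ on that cone. Otherwise put $u'=0$.

Let $u_p:=u''+Nu'$ with $N$ large. When $\|y^*\|=1$, apply Definition 2.1 to $-u_p$ with $c=-1$. Since $A$ is bounded, we obtain an open neighborhood $W_p$ of $p$ in $\Sigma$ and numbers $M,r_0>0$ such that, for $u=u_p$ and all $(z^*,y^*)\in W_p$,

$$\|z^*\|=1\ \Rightarrow\ \langle z^*,\xi u\rangle\le-1\qquad(\xi\in A), \tag{12}$$

$$\|y^*\|=1\ \Rightarrow\ \langle x^*,u\rangle\ge1-M\nu(\|x\|)\|x^*\|\qquad(\|x\|<r_0,\ x^*\in\partial C_F(y^*,x)). \tag{13}$$

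Finitely many sets $W_{p_j}$ cover $\Sigma_0$, and hence cover $\Sigma_\rho$ for some $\rho>0$. Take common constants $M,r_0$ for them. Choose a partition of unity subordinate to these sets and $\Sigma\setminus\Sigma_\rho$, and let $\chi_j$ correspond to $W_{p_j}$. The map

$$u(p):=\sum_j\chi_j(p)u_{p_j}$$

is continuous from $\Sigma$ into the polytope $Q:=\operatorname{co}\{0,u_{p_1},u_{p_2},\dots\}$. Conditions (12) and (13) are convex in $u$. They therefore hold with $u=u(p)$ for every $p\in\Sigma_\rho$.

*Step 2: a fixed point.* Choose $r_k\downarrow0$ with $\omega(r_k\nu(r_k))/r_k\to0$. Fix $\theta\in(0,1/M]$ with $\theta(1+\max_{u\in Q}\|u\|)<1$, and put $t_k:=\theta r_k$. Fix a unit vector $e\in C\setminus(-C)$.

For large $k$ and $x\in t_kQ$, let $\zeta(x)$ and $w(x)$ be the points of least norm in $f(x)+\frac{t_k}2e+C$ and in $F(x)$, respectively. They depend continuously on $x$, because both sets vary continuously in the Hausdorff distance. The projection inequality gives $\zeta(x)\in C'$, $-w(x)\in Y_F^*$ and

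$$\langle\zeta(x),f(x)+\tfrac{t_k}2e\rangle\ge0,\qquad C_F(-w(x),x)\le0. \tag{14}$$

If both points were zero, $x$ would be feasible with $-f(x)\in C\setminus(-C)$, contrary to efficiency. Hence

$$p(x):=\frac{(\zeta(x),-w(x))}{\max\{\|\zeta(x)\|,\|w(x)\|\}}\in\Sigma$$

is continuous. Brouwer's theorem gives $x_k\in t_kQ$ with $x_k=t_ku_k$, where $u_k:=u(p(x_k))$. Write $p(x_k)=(z_k^*,y_k^*)$. By (3) and (14), $C_F(y_k^*,0)\le L\omega(r_k)$. So $p(x_k)\in\Sigma_\rho$ for large $k$.

*Step 3: the contradiction.* Suppose that $\|z_k^*\|=1$ for infinitely many $k$. Along a subsequence $u_k\to u$, and $u\ne0$ by (12). Then (9) and (12) give $\langle z_k^*,f(x_k)\rangle\le-t_k+o(t_k)$. But (14) gives $\langle z_k^*,f(x_k)\rangle\ge-t_k/2$.

Thus $\|y_k^*\|=1$ for all large $k$. By (13), Lemma 2.1 applies to $\phi=-C_F(y_k^*,\cdot)$ on the open ball of radius $r_k$, with $u=u_k$, $c=-1$ and $\eta=M\nu(r_k)\le1$. Since $\phi(0)\le0\le\phi(x_k)$ and $t_k\eta\le r_k\nu(r_k)$, it yields

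$$\theta r_k\le L\,\omega(r_k\nu(r_k)).$$

This contradicts the choice of $r_k$. ∎

Regularity was used only to exclude a nonzero $y^*$ with $C_F(y^*,\bar x)=0$ and $0\in\partial C_F(y^*,\bar x)$, that is, a Fritz John multiplier with $z^*=0$. If $F$ is Lipschitz and there is no such $y^*$, the cone generated by the gradient in (11) is already closed, and it can be removed by rescaling $y^*$. Assumptions 1 and 2 of [1] make $\operatorname{co}A_f(\bar x)$ compact. In view of Lemma 2.2 i), we recover [1, Theorem 4.2].

**Theorem 4.2** *Suppose that a modulus $\omega$ and a rate $\nu$ do not satisfy (1). Then there is a problem (P) with $X=Y=\mathbb R^2$, $C=\mathbb R_+$ and $f$ linear, with the following properties.*

*i) $F$ is $\omega$-continuous near $0$, $Y_F^*$ is closed, and $F$ has the Cl-property with rate $\nu$ at $0$. The graph of $\partial C_F$ is closed at every $(y^*,x)$ with $y^*\ne0$.*

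*ii) The origin is a local solution, and (P) is regular there.*

*iii) Condition (11) has no solution with $z^*>0$. Moreover, for all $x$ near $0$, $z^*\ge0$, $y^*\in Y_F^*$ and $x^*\in\partial C_F(y^*,x)$,*

$$\|z^*\nabla f-x^*\|\ge\tfrac14(z^*+\|y^*\|).$$

*Proof.* There is $c>0$ with $\omega(r\nu(r))\ge cr$ for small $r$. In particular $\nu>0$ on $(0,\infty)$, so the planar construction of Section 3 applies. Since $\int_0^r\nu\ge\frac r2\nu(\frac r2)$, we have $\mu\le\frac2c\,\omega$ near $0$. Define $F$ by (6), with

$$\varphi_i(t,q):=t^2-t+g_i(t,q),\qquad f(t,q):=-t.$$

Then $F$ is $\omega$-continuous near $0$, and $\partial m_\lambda(x)=(2t-1,0)+\partial n_\lambda(x)$. Lemmas 3.1 and 3.3 give the two closedness assertions in i). For $y^*=-a(1,\lambda)\ne0$, they also give

$$\partial C_F(y^*,0)=a\big(1-J(\lambda,0)\big)\times\mathbb R, \tag{15}$$

$$x_t^*+v(x)x_q^*\in a\big(1-2t-J(\lambda,x)\big),\qquad x^*\in\partial C_F(y^*,x). \tag{16}$$

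Let $(y^*,x)\to(\bar y^*,0)$, where $\bar y^*=-\bar a(1,\bar\lambda)\ne0$. Eventually $J(\lambda,x)\subset J(\bar\lambda,0)$. Hence, uniformly in $x^*\in\partial C_F(y^*,x)$,

$$\operatorname{dist}\big(x^*,\partial C_F(\bar y^*,0)\big)\le o(1)+\nu(\|x\|)\|x^*\|. \tag{17}$$

This implies the Cl-property with rate $\nu$, and i) is proved.

For $|q|\le1$, Lemma 3.2 ii) gives

$$\varphi_1+\varphi_2=2t^2-3t+3(t-T)_++\psi\ \ge\ 2t^2+\psi-3T\ \ge\ 2t^2+T.$$

By Lemma 3.1, the origin is an isolated feasible point, and so a local solution. Every $x^*\in\partial m_\lambda(x)$ satisfies $\langle x^*,V(x)\rangle\le2t-1$, and $\|V(x)\|\to1$ as $x\to0$. So (10) holds, which proves ii).

By (15), $\operatorname{clcone}\partial C_F(y^*,0)\subset\mathbb R_+\times\mathbb R$. This half-plane does not contain $z^*\nabla f=(-z^*,0)$ when $z^*>0$. Finally, (16) gives

$$\langle x^*-z^*\nabla f,V(x)\rangle\ge z^*+a(1-2t).$$

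Near $0$ we have $\|V(x)\|\le2$ and $a(1-2t)\ge\|y^*\|/2$. This proves iii). ∎

The last estimate shows that the rule cannot be repaired by using approximate multipliers at nearby points.

**Corollary 4.1** *Fix a modulus $\omega$ and a rate $\nu$. The conclusion of Theorem 4.1 holds for all problems satisfying its remaining hypotheses if and only if (1) holds. For $\omega(r)=r^\alpha$ and $\nu(r)=r^\beta$, with $0<\alpha\le1$ and $\beta>0$, this is the condition*

$$\alpha(1+\beta)>1.$$

*For a fixed $\omega$, the conclusion holds for all rates if and only if $\omega(r)=O(r)$ as $r\downarrow0$.*

*Proof.* Only the last assertion needs an argument. If $\omega(r)=O(r)$, then (1) follows from $\nu(r)\to0$. Otherwise $\omega(r)/r\to\infty$ by concavity. Then $\nu(r):=\omega^{-1}(r)/r$, defined for small $r>0$, extends to a rate that violates (1). ∎

The dimension of $X$ in Theorem 4.2 is minimal. On the real line, $\|x^*\|=|\langle x^*,u\rangle|$ for unit $u$. The error term in Definition 2.1 can then be absorbed, so every rate can be replaced by $0$. We do not determine the exact criterion for infinite-dimensional $Y$, or when the rate is imposed at every point near $\bar x$.

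We now return to the hypotheses of [1] exactly as stated there, including the Cl-property at $y^*=0$. For finite-dimensional $Y$, Lemma 2.2 ii) shows that a non-Lipschitz example needs an infinite-dimensional domain.

**Theorem 4.3** *Let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. There are an $\omega$-continuous map $F:\ell_2\rightrightarrows\mathbb R^2$ and a continuous linear function $f:\ell_2\to\mathbb R$ such that $Y_F^*$ is closed, $F$ has the Cl-property, and the origin is a local solution at which (P) is regular, but*

$$0\notin z^*\nabla f-\partial C_F(y^*,0)\qquad\text{for all }(z^*,y^*)\in(\mathbb R_+\times Y_F^*)\setminus\{0\}.$$

*Thus Lipschitz continuity of $F$ cannot be replaced by any weaker modulus in [1, Theorems 4.1 and 4.2].*

*Proof.* Define $F$ by (6) and (8), and let $f(x):=x_1$. We have

$$\varphi_1(x)+\varphi_2(x)=\sqrt2\sum_n\varepsilon_n\big(1-\cos(x_n/\varepsilon_n)\big).$$

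By Lemma 3.1, every feasible point near $0$ has $x_1=0$. So $0$ is a local solution. Near $0$, the first entry of $G_i(x)$ has absolute value at least $1/2$. Lemma 3.4 therefore gives (10), and (P) is regular.

To check the Cl-property, let $x^k\to x$, $y_k^*=-a_k(1,\lambda_k)\to y^*$ and $\partial C_F(y_k^*,x^k)\ni x_k^*\rightharpoonup x^*$. Along a subsequence, $a_k\to a$, $\lambda_k\to\lambda$ and $x_k^*=-a_kG_i(x^k)$ for a fixed $i$. Taking limits in each coordinate gives $x^*=-aG_i(x)$. If $a=0$, then $x^*=0\in\partial C_F(0,x)$. If $a>0$, then $G_i(x)\in\ell_2$ and $i$ is active for $m_\lambda$ at $x$. So $x^*\in\partial C_F(y^*,x)$ by Lemma 3.4.

Neither $G_1(0)$ nor $G_2(0)$ belongs to $\ell_2$. Hence $\partial C_F(y^*,0)$ is empty for $y^*\ne0$. For $y^*=0$, the multiplier inclusion forces $z^*=0$. ∎

This failure does not depend on our sign convention. If $\partial C_F$ is read as the Clarke gradient of $C_F(y^*,\cdot)$ itself, take $F(x):=[\max\{\varphi_1(x),\varphi_2(x)\},\infty)$. Then $C_F(-a,\cdot)=a\min\{-\varphi_1,-\varphi_2\}$ for $a\ge0$, and the proofs of Lemma 3.4 and Theorem 4.3 apply with $-G_i$ in place of $G_i$.

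**Example 4.1** *Theorem 4.1 applies to non-Lipschitz constraints, and the closure of the cone in (11) cannot be omitted.* On $\mathbb R^2$, let

$$f(t,q):=q+|t|^{3/2},\qquad F(t,q):=|q-t^2|^{2/3}-t+\mathbb R_+.$$

Feasible points satisfy $t\ge0$ and $q\ge t^2-t^{3/2}$, so the origin is a solution. The function $|q-t^2|^{2/3}$ is constant on the parabolas $q=t^2+\text{const}$. For $a>0$, this and (4) give

$$\langle x^*,(1,2t)\rangle=a\quad\text{for }x^*\in\partial C_F(-a,x),\qquad \partial C_F(-a,0)=\{a\}\times\mathbb R.$$

The problem is therefore regular, and Theorem 4.1 applies with $\alpha=2/3$ and $\beta=1$. The vector $\nabla f(0)=(0,1)$ lies in the closure of the cone generated by $\{a\}\times\mathbb R$, but not in the cone itself.

**Example 4.2** *In $\mathbb R^3$, Sobolev regularity of the data cannot replace condition (1).* Take $\nu(r):=1/\log(e+1/r)$, so that $\mu(r)=O(r\log(1/r))$. In the proof of Theorem 4.2, replace $g_i$ by

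$$\tilde g_i(t,q,h):=\frac12\int_{-1}^1g_i(t,q+\sigma h)\,d\sigma+|h|\log^2|h|.$$

Write $l:=\log(1/|h|)$ for small $h\ne0$. The integral term differs from $g_i(t,q)$ by $O(|h|l)$, and it has local Lipschitz constant $O(l)$. So $\tilde g_i$ is continuous, has gradient $O(l^2)$, and belongs to $W^{1,p}$ near $0$ for every $p<\infty$.

Since $\tilde g_i\ge g_i+\frac12|h|l^2$, the origin remains an isolated feasible point. For the same reason, the new minimum function satisfies $\hat\partial\tilde n_\lambda(x,0)=\hat\partial n_\lambda(x)\times\mathbb R$. Off the plane $h=0$, its Clarke subgradients have the form $(0,0,\pm l^2)+O(l)$. Hence (4) gives $\partial\tilde n_\lambda(x,0)=\partial n_\lambda(x)\times\mathbb R$.

On the plane, (10) and (17) hold as before. Off the plane, (10) is clear. There the left-hand side of (17) is $O(l)$, which is $O(\nu(|h|)\|x^*\|)$. The problem is thus regular and has the Cl-property with rate $\nu$ at $0$. All gradients $\partial C_F(y^*,0)$ lie in $\mathbb R_+\times\mathbb R^2$, so (11) again fails for $f=-t$.

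## References

1. Tinh PN. Optimality conditions for non-Lipschitz vector problems with inclusion constraints. Hue University Journal of Science: Natural Science. 2019;128(1D):5-15.
2. Dien PH. On the regularity condition for the extremal problem under locally Lipschitz inclusion constraints. Applied Mathematics and Optimization. 1985;13:151-161.
3. Dhara A, Luc DT, Tinh PN. On second-order conditions for nonsmooth problems with constraints. Vietnam Journal of Mathematics. 2012;40(2&3).
4. Mordukhovich BS. Variational Analysis and Generalized Differentiation I: Basic Theory. Berlin: Springer; 2006.
5. Kruger AY, Mehlitz P. Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness. arXiv:2110.07268; 2021.
6. Rockafellar RT. Equivalent subgradient versions of Hamiltonian and Euler–Lagrange equations in variational analysis. SIAM Journal on Control and Optimization. 1996;34:1300-1314.
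7. Halkin H. Implicit functions and optimization problems without continuous differentiability of the data. SIAM Journal on Control. 1974;12:229-236.
8. Ioffe AD. A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. Mathematical Programming. 1993;58:137-145.
9. Clarke FH, Ledyaev YuS. Mean value inequalities in Hilbert space. Transactions of the American Mathematical Society. 1994;344:307-324.
10. Hahn H. Über den Fundamentalsatz der Integralrechnung. Monatshefte für Mathematik und Physik. 1905;16:161-166.
11. Crandall MG, Lions PL. Viscosity solutions of Hamilton–Jacobi equations. Transactions of the American Mathematical Society. 1983;277:1-42.
12. Bonatti C, Franks J. A Hölder continuous vector field tangent to many foliations. In: Modern Dynamical Systems and Applications. Cambridge: Cambridge University Press; 2004. p. 299-306.
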